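\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\dt}{\Delta t}

\title{A short proof of linear convergence\\ for the element-wise RSAV algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Zhang, Zhang, Shen and Lin that the element-wise relaxed scalar auxiliary variable (E-RSAV) algorithm converges linearly under the Polyak--\L ojasiewicz inequality. The difficult step, a positive lower bound for the auxiliary variables, is reduced to a one-step comparison between the modified and the original energy. We recover the theorem with its original constants and for every relaxation parameter $\psi\in(0,1)$. The same comparison shows that, for an $L$-smooth objective and any step size $\dt\le 2\psi/L$, the two energies coincide at every iteration.
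\end{abstract}

\section{Introduction}
Many tasks in machine learning and scientific computing lead to the problem
\[
\min_{\bx\in\mathbb{R}^m} f(\bx),
\]
where $f$ is differentiable and, after adding a constant, $f\ge\delta>0$. One way to design an optimizer is to discretize the gradient flow $d\bx/dt=-\nabla f(\bx)$ by an energy-stable scheme, such as the scalar auxiliary variable (SAV) scheme \cite{sxy}. Adaptive gradient descent with energy (AEGD) \cite{aegd} is a method of this kind. So is the relaxed SAV (RSAV) optimizer \cite{lsz}, which uses the relaxation step of \cite{jzz}. Zhang, Zhang, Shen \& Lin \cite{zzsl} introduced the element-wise version, E-RSAV, in which each coordinate has its own approximation $r_i^n$ of $\sqrt{f(\bx^n)}$. Their main result \cite[Theorem 3.6]{zzsl} is that E-RSAV converges linearly under the Polyak--\L ojasiewicz (PL) inequality.

The learning rate of the $i$th coordinate is proportional to $r_i^n$, so the work lies in keeping $r_i^n$ away from zero. Without relaxation, Liu \& Tian \cite[Lemmas 3.7 and 3.11]{aegd} did this by expanding $\sqrt f$ and summing the remainders with the modified energy law. Liu, Nurbekyan, Tian \& Yang \cite[Lemma 2.2]{aepg} shortened the scalar argument by using the concavity of the square root. With relaxation, the proof of \cite[Theorem 3.3]{zzsl} uses the smoothness of $\sqrt f$ and the modified energy law, divides the coordinates into two classes, and treats the iterations before and after a certain index separately. Its step-size threshold depends on the trajectory. Recently, Sagawa, Furihata \& Miyatake \cite[Lemma 4.4]{sfm} followed a similar route for a scalar RSAV scheme and obtained an explicit threshold, which is $(1-\psi)\delta/(Lf(\bx^0))$ in our notation.

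Our starting point is that the relaxation step computes a minimum, so that $r_i^n\le\sqrt{f(\bx^n)}$. This fact is known. It is implicit in the formula for the relaxation parameter in \cite[Section 2.2]{lsz}, and relaxations of minimum type are used in \cite{eop,zs,zzl}. Zhang, Zhang \& Lin \cite{zzl} state the upper bound for their scalar variable, and also give a curvature condition under which full relaxation tracks the objective exactly.

We use the upper bound to reverse the order of the argument in \cite{zzsl}. Dissipation of the original energy is proved first, and the lower bound is deduced from it. Our contributions are the following:
\begin{enumerate}
\item We obtain the lower bound from one inequality, \eqref{eq:key}, and an induction. No expansion of $\sqrt f$, modified energy law, summation of remainders, or splitting of coordinates or iterations is needed.
\item We prove \cite[Theorem 3.6]{zzsl} in full, with an explicit step-size threshold that does not depend on the trajectory or the dimension.
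\item We show that $r_i^n=\sqrt{f(\bx^n)}$ for all $i$ and $n$ when $\dt\le2\psi/L$, and that this range is sharp. For the customary value $\psi=0.95$, linear convergence holds for all $\dt\le1.9/L$.
\end{enumerate}
Section 2 recalls the algorithm, and Section 3 contains the convergence proof. Section 4 collects complements that the proof does not use, and Section 5 concludes.

\section{The element-wise RSAV algorithm}
\subsection{The scheme}
Fix $\dt>0$ and $\psi\in(0,1)$, and write $f_n=f(\bx^n)$. As in \cite[Theorem 3.6]{zzsl}, we take the splitting operator to be $\mathcal L\equiv0$. Starting from $\bx^0$ and $r_i^0=\sqrt{f_0}$, E-RSAV computes, for $i=1,\dots,m$,
\begin{align}
x_i^{n+1}-x_i^n&=-\dt\,\xi_i^n\,\partial_if(\bx^n),
\qquad \xi_i^n:=\frac{\tilde r_i^{n+1}}{\sqrt{f_n}},\label{eq:x}\\
\tilde r_i^{n+1}-r_i^n&=\frac{\partial_if(\bx^n)}{2\sqrt{f_n}}\,(x_i^{n+1}-x_i^n),\label{eq:rt}\\
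r_i^{n+1}&=\eta\,\tilde r_i^{n+1}+(1-\eta)\sqrt{f_{n+1}}.\label{eq:r}
\end{align}
Here $\eta=\eta_i^n$ is the least element of $[0,1]$ for which
\begin{equation}\label{eq:constraint}
(r_i^{n+1})^2-(\tilde r_i^{n+1})^2\le\frac{\psi}{\dt}(x_i^{n+1}-x_i^n)^2 .
\end{equation}
We call $f_n$ the original energy and $(r_i^n)^2$ the modified energy. Substituting \eqref{eq:x} into \eqref{eq:rt} gives
\begin{equation}\label{eq:explicit}
\tilde r_i^{n+1}=\frac{r_i^n}{1+\dt\,(\partial_if(\bx^n))^2/(2f_n)} .
\end{equation}
Both energies will be measured against the first-order decrease of $f$ due to the $i$th coordinate,
\[
w_i^n:=-\partial_if(\bx^n)\,(x_i^{n+1}-x_i^n)=\dt\,\xi_i^n\,(\partial_if(\bx^n))^2 .
\]
In this notation, \eqref{eq:x} and \eqref{eq:rt} yield
\begin{equation}\label{eq:w}
(x_i^{n+1}-x_i^n)^2=\dt\,\xi_i^nw_i^n,
\qquad
2\sqrt{f_n}\,(r_i^n-\tilde r_i^{n+1})=w_i^n .
\end{equation}

\subsection{Relaxation as a minimum}
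\begin{lemma}[cf.\ \cite{lsz,zzl}]\label{lem:min}
For all $i$ and $n$ we have $0<\tilde r_i^{n+1}\le r_i^n\le\sqrt{f_n}$. In particular, $0<\xi_i^n\le1$ and $w_i^n\ge0$. Moreover,
\begin{equation}\label{eq:min}
(r_i^{n+1})^2=\min\bigl\{f_{n+1},\ (\tilde r_i^{n+1})^2+\psi\,\xi_i^nw_i^n\bigr\}.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $0<r_i^n\le\sqrt{f_n}$, which holds for $n=0$. Then $0<\tilde r_i^{n+1}\le r_i^n$ by \eqref{eq:explicit}. By \eqref{eq:w}, the constraint \eqref{eq:constraint} says that $r_i^{n+1}\le R$, where
\[
R=\bigl((\tilde r_i^{n+1})^2+\psi\,\xi_i^nw_i^n\bigr)^{1/2}\ge\tilde r_i^{n+1}.
\]
If $\sqrt{f_{n+1}}\le R$, then $\eta=0$. Otherwise, as $\eta$ runs from $0$ to $1$, the right side of \eqref{eq:r} decreases from $\sqrt{f_{n+1}}>R$ to $\tilde r_i^{n+1}\le R$, and the least admissible $\eta$ gives the value $R$. This proves \eqref{eq:min} and $0<r_i^{n+1}\le\sqrt{f_{n+1}}$, which completes the induction.
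\end{proof}

\section{Convergence analysis of the E-RSAV scheme}
As in \cite[Section 3]{zzsl}, we assume from now on that $f\ge\delta>0$ and that $f$ is $L$-smooth, meaning that $\nabla f$ is Lipschitz continuous with constant $L>0$. Let $f^\star=\inf f$. Integrating $\nabla f$ along a segment gives the standard inequality
\begin{equation}\label{eq:smooth}
f(\by)\le f(\bx)+\nabla f(\bx)^T(\by-\bx)+\frac L2\|\by-\bx\|^2 ;
\end{equation}
see \cite[Lemma 1.2.3]{nesterov}. Taking $\by=\bx-\nabla f(\bx)/L$, we get
\begin{equation}\label{eq:grad}
\|\nabla f(\bx)\|^2\le2L\,(f(\bx)-f^\star)\le 2Lf(\bx).
\end{equation}
Throughout, we set $\theta=L\dt/2$.

\subsection{Dissipation of the original energy}
Since $\xi_i^n\le1$, no learning rate exceeds $\dt$. Dissipation therefore follows as it does for gradient descent.

\begin{lemma}\label{lem:descent}
If $\theta<1$, then for all $n$,
\begin{equation}\label{eq:descent}
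f_n-f_{n+1}\ge\sum_{i=1}^m(1-\theta\xi_i^n)\,w_i^n ,
\end{equation}
and every term of the sum is nonnegative.
\end{lemma}
\begin{proof}
Apply \eqref{eq:smooth} with $\bx=\bx^n$ and $\by=\bx^{n+1}$. The linear term is $-\sum_iw_i^n$, and the quadratic term is $\theta\sum_i\xi_i^nw_i^n$ by \eqref{eq:w}. The signs follow from Lemma \ref{lem:min}.
\end{proof}

\subsection{Positive lower bound of the auxiliary variables}
The next result says that no modified energy can fall by more than a fixed multiple of the fall in the original energy.

\begin{theorem}\label{thm:lower}
Let $\theta<1$ and $K=\max\{1,\frac{1-\psi}{1-\theta}\}$. Then for all $i$ and $n$,
\begin{equation}\label{eq:lower}
(r_i^n)^2\ge b_n:=f_0-K(f_0-f_n).
\end{equation}
In particular, $(r_i^n)^2=f_n$ if $\dt\le2\psi/L$, and $(r_i^n)^2\ge f_n/2$ if
\begin{equation}\label{eq:C}
\dt\le C:=\frac1L\max\Bigl\{2\psi,\ \frac{\delta}{f_0}\Bigr\}.
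\end{equation}
\end{theorem}
\begin{proof}
Lemma \ref{lem:min} and \eqref{eq:w} give
\[
(r_i^n)^2-(\tilde r_i^{n+1})^2\le2\sqrt{f_n}\,(r_i^n-\tilde r_i^{n+1})=w_i^n .
\]
The affine inequality $1-\psi\xi\le K(1-\theta\xi)$ holds at $\xi=0$ and $\xi=1$, hence on $[0,1]$. Together with Lemma \ref{lem:descent}, this yields
\begin{equation}\label{eq:key}
(r_i^n)^2-\bigl[(\tilde r_i^{n+1})^2+\psi\,\xi_i^nw_i^n\bigr]
\le(1-\psi\xi_i^n)\,w_i^n
\le K(1-\theta\xi_i^n)\,w_i^n
\le K(f_n-f_{n+1}).
\end{equation}
Now \eqref{eq:lower} holds for $n=0$; suppose that it holds for $n$. By \eqref{eq:key}, the second entry of the minimum in \eqref{eq:min} is at least $b_n-K(f_n-f_{n+1})=b_{n+1}$. So is the first entry, because $f_{n+1}-b_{n+1}=(K-1)(f_0-f_{n+1})\ge0$. This proves \eqref{eq:lower}.

If $\dt\le2\psi/L$, then $K=1$ and $b_n=f_n$, so $(r_i^n)^2=f_n$ by Lemma \ref{lem:min}. If $\dt\le\delta/(Lf_0)$, then $\theta f_0\le\delta/2\le f_n/2$, and $K\le1/(1-\theta)$ gives $b_n\ge(f_n-\theta f_0)/(1-\theta)\ge f_n/2$.
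\end{proof}

Note that \eqref{eq:C} implies $\theta<1$, since $\psi<1$ and $\delta\le f_0$.

\subsection{Linear convergence}
The function $f$ satisfies the PL inequality with constant $\mu>0$ if
\begin{equation}\label{eq:PL}
\|\nabla f(\bx)\|^2\ge2\mu\,(f(\bx)-f^\star)\qquad\text{for all }\bx\in\mathbb{R}^m .
\end{equation}
What remains is Polyak's classical argument \cite{polyak}; see also \cite{kns}. Let $\omega=\sqrt{\delta/f_0}\in(0,1]$.

\begin{theorem}\label{thm:main}
Let $f\ge\delta>0$ be $L$-smooth and satisfy \eqref{eq:PL}, and let $\{\bx^n\}$ be given by \eqref{eq:x}--\eqref{eq:constraint} with any $\psi\in(0,1)$.
\begin{enumerate}
\item[(i)] If $0<\dt\le C$, then for all $n\ge0$,
\begin{equation}\label{eq:rate}
f(\bx^{n+1})-f^\star\le(1-2\mu\epsilon)\,(f(\bx^n)-f^\star),
\qquad
\epsilon=\frac{\dt\,(2-L\dt)}{3(1+L\dt)}>0 .
\end{equation}
\item[(ii)] Let $0<\gamma<\delta^2/(8Lf_0^2)$, and define $0<\dt_1<\dt_2$ by
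\[
\dt_{1,2}=\frac{\omega^3\mp\sqrt{\omega^6-8\gamma L\omega^2}}{2L}.
\]
If $\dt_1\le\dt\le\dt_2$, then \eqref{eq:rate} holds and $\gamma\le\epsilon\le\frac1{2L}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $u=L\dt$.

(i) Theorem \ref{thm:lower} gives $r_i^n/\sqrt{f_n}\ge1/\sqrt2>2/3$. Hence $\xi_i^n\ge\frac{2}{3(1+u)}$ by \eqref{eq:explicit} and \eqref{eq:grad}. From \eqref{eq:descent}, $\xi_i^n\le 1$ and \eqref{eq:PL} we obtain
\[
f_n-f_{n+1}\ge(1-\theta)\,\dt\sum_{i=1}^m\xi_i^n(\partial_if(\bx^n))^2
\ge\epsilon\,\|\nabla f(\bx^n)\|^2\ge2\mu\epsilon\,(f_n-f^\star),
\]
which is \eqref{eq:rate}.

(ii) Part (i) applies because $\dt_2\le\omega^3/L\le\omega^2/L\le C$. The numbers $\dt_1,\dt_2$ are the roots of $\frac\omega2t-\frac{L}{2\omega^2}t^2=\gamma$. For $\dt$ between them,
\begin{equation}\label{eq:gamma}
\gamma\le\frac\omega2\dt-\frac{L}{2\omega^2}\dt^2\le\frac{\dt}2(1-u)\le\epsilon\le\frac{u(2-u)}{3L}\le\frac1{2L}.
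\end{equation}
The second inequality uses $\omega\le1$, and the third is equivalent to $(1-u)^2+2u^2\ge0$.
\end{proof}

\begin{remark}
Theorem 3.6 of \cite{zzsl} asserts the contraction in \eqref{eq:rate}, with some $\epsilon_n\in[\gamma,\frac1{2L}]$ in place of $\epsilon$, when
\[
\dt_1\le\dt\le\min\bigl\{C_2,\ \delta^{3/2}/(Lf_0),\ \dt_2\bigr\}.
\]
There $C_2$ is the threshold of \cite[Theorem 3.3]{zzsl}, and the numbers $\dt_1,\dt_2$ constructed in the proof are those above. Thus part (ii) contains that theorem, and shows that the first two upper restrictions can be dropped.

The particular choice $\epsilon_n=\dt\min_i\xi_i^n-\frac L2(\dt\max_i\xi_i^n)^2$ made in that proof is covered as well. Indeed, \eqref{eq:descent} gives $f_n-f_{n+1}\ge\epsilon_n\|\nabla f(\bx^n)\|^2$, and $\epsilon_n\le\max_s(s-\frac L2s^2)=\frac1{2L}$. For $\dt\le\dt_2$, \eqref{eq:grad} and $f_n\le f_0$ bound the denominator in \eqref{eq:explicit} by $1+\omega^2(1-\omega^2)\le\frac54$. Hence $\frac12\le\xi_i^n\le1$, and $\epsilon_n\ge\frac{\dt}2(1-L\dt)\ge\gamma$ on $[\dt_1,\dt_2]$ by \eqref{eq:gamma}.
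\end{remark}

\section{Further consequences}
\subsection{Convergence of the iterates}
Under the hypotheses of Theorem \ref{thm:main}(i), the bounds $\xi_i^n\le1$ and \eqref{eq:grad} give
\[
\|\bx^{n+1}-\bx^n\|\le\dt\sqrt{2L(f_n-f^\star)} .
\]
The right side decays geometrically, so $\bx^n$ converges to a point $\bx^*$ with $f(\bx^*)=f^\star$.

In \cite[Theorem 3.3]{zzsl}, convergence to a critical point is stated without the PL inequality. That assertion needs an additional hypothesis, since $f(x)=1+\log(1+e^{-x})$ is $\frac14$-smooth, exceeds $1$, and has no critical point. The linear convergence theorem is not affected. Without \eqref{eq:PL}, our proof still gives $f_n-f_{n+1}\ge\epsilon\|\nabla f(\bx^n)\|^2$ for $\dt\le C$, and therefore $\nabla f(\bx^n)\to0$.

\subsection{Diagonal splitting}
The scheme of \cite{zzsl} also allows a splitting $(\mathcal L^n\bx)_i=\lambda_i^nx_i$ with $\lambda_i^n\ge0$. Its only effect is to change the definition of $\xi_i^n$ in \eqref{eq:x} to
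\[
\xi_i^n=\frac{\tilde r_i^{n+1}}{(1+\dt\lambda_i^n)\sqrt{f_n}},
\]
so that $\dt$ in \eqref{eq:explicit} becomes $\dt/(1+\dt\lambda_i^n)$. The identities \eqref{eq:w} are unchanged. Hence Lemmas \ref{lem:min} and \ref{lem:descent} and Theorem \ref{thm:lower} hold with the same proofs. Moreover,
\[
\xi_i^nw_i^n\le2\tilde r_i^{n+1}(r_i^n-\tilde r_i^{n+1})\le(r_i^n)^2-(\tilde r_i^{n+1})^2,
\]
so \eqref{eq:min} shows that $r_i^n$ is nonincreasing in $n$. For $\dt\le C$ its limit is at least $\sqrt{\delta/2}$. This gives the lower bound $\sqrt\delta/2$ of \cite[Theorem 3.3]{zzsl} with $C_2=C$.

\subsection{The range of exact relaxation}
Let $\mathcal L\equiv0$ again. For $\dt\le2\psi/L$, Theorem \ref{thm:lower} eliminates the auxiliary variables, and E-RSAV becomes
\[
x_i^{n+1}=x_i^n-\frac{\dt\,\partial_if(\bx^n)}{1+\dt\,(\partial_if(\bx^n))^2/(2f(\bx^n))}.
\]
This is the element-wise form of the SAV scheme that resets $r^n$ to $\sqrt{f_n}$ at every step \cite[(2.6)]{lsz}.

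The range cannot be enlarged. Take $m=1$ and $f(x)=\delta+\frac L2x^2$, for which \eqref{eq:smooth} is an equality, and write $\xi=\xi_1^0$, $w=w_1^0$, $\tilde r=\tilde r_1^1$. Then $f_0-f_1=(1-\theta\xi)w$ and $f_0-\tilde r^2=\frac12(1+\xi)w$, so
\[
f_1-(\tilde r^2+\psi\xi w)=\Bigl((\theta-\psi)\xi-\frac{1-\xi}2\Bigr)w .
\]
Since $\xi\to1$ as $x^0\to0$, this is positive when $\theta>\psi$ and $x^0\ne0$ is small. In that case $(r_1^1)^2<f_1$ by \eqref{eq:min}.

\section{Conclusions}
The relaxation step keeps every modified energy below the original energy, which makes E-RSAV a descent method for $\dt<2/L$. The resulting decrease of the objective limits the decrease of each modified energy. These two facts give the linear convergence theorem of \cite{zzsl} on an explicit and larger range of step sizes. The argument does not address $\dt\ge2/L$, where the experiments in \cite{zzsl} indicate that the algorithm can still converge.

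\end{document}
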